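\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\START}{\mathrm{START}}
\newcommand{\FIRE}{\mathrm{FIRE}}
\newcommand{\st}{\overline{\mathit{start}}}
\newcommand{\fr}{\overline{\mathit{fire}}}
\newcommand{\correct}{\mathit{correct}}
\newcommand{\Ih}{I^{\mathrm{hist}}}
\newcommand{\Imem}{I^{\mathrm{mem}}}
\newcommand{\Cobs}{\textup{(C$^{\mathrm{obs}}$)}}
\newcommand{\EH}{E^{\lozenge H}}
\newcommand{\CH}{C^{\lozenge H}}

\title{Roll Call!\\ \large The Memory of Asynchronous Firing Rebels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firing Rebels with Relay (FRR) is the core of consistent broadcasting among $n$ asynchronous agents, up to $f\ge1$ of which are byzantine. Its epistemic analysis by Fruzsa, Kuznets, and Schmid assumes perfect recall. We determine how much of this recall is needed when agents process one message at a time, cannot send messages to themselves, and have no signatures. For all $n\ge 3f+1$, the answer is $\Theta(f^2/n+\log(f+1))$ bits per agent. The lower bound applies to each agent separately, even without Relay, with unbounded messages, and with unbounded memory at all other agents. For $n=3f+1$, it exceeds $n/4$ bits. A deterministic protocol matches it, up to a constant factor, at all agents simultaneously; here the beliefs in the specification of FRR are evaluated on what the agents remember. For a single agent with unrestricted helpers, we characterize the optimum to within two bits. For such an agent, believing in eventual common hope of the trigger event costs at most two bits more than believing in the event itself.
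\end{abstract}

\section{Motivation and Background}

The TARK'21 paper ``Fire!''~\cite{Fire} by Fruzsa, Kuznets, and Schmid isolates the coordination problem behind the consistent broadcasting of Srikanth and Toueg~\cite{ST}. In \emph{Firing Rebels with Relay} (FRR), some agents observe an event $\START$, and the correct agents must respond with an action $\FIRE$. They must fire if enough agents learn of $\START$, they must not fire on forged evidence, and either all of them fire or none does. That paper identifies what an agent has to know in order to fire: it must believe that $\START$ occurred and that this is \emph{eventual common hope}.

These results concern agents with \emph{perfect recall}, whose local state is their entire history. How far can this assumption be weakened? With crash failures, one bit is enough, since the first notification can be trusted. With byzantine failures, the classic solution waits for $f+1$ and then for $2f+1$ \emph{distinct} senders. A faulty agent may repeat itself, so this solution keeps a list of the agents heard so far.

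It is not clear that such a list is needed. Correct agents can retransmit forever, so an agent may discard a message and read it again later. It could examine the senders a few at a time, over arbitrarily many passes. It could also ask better equipped agents to do the bookkeeping and merely check their work. On the other hand, any particular agent it waits for may be silent, and any helper may lie.

We show that these techniques can reduce the memory to $\Theta(f^2/n+\log(f+1))$ bits, and no further. At optimal resilience, the list of senders is therefore optimal up to a constant factor, whereas $O(\log n)$ bits suffice exactly when $f=O(\sqrt{n\log n})$.

\medskip
\noindent\textbf{Related work:}
The logic of belief and hope in byzantine systems is developed further in Fruzsa's thesis~\cite{Thesis}. Schl\"ogl and Schmid~\cite{SS} give conditions on an agent's history that suffice for gaining belief. Rincon Galeana and Schmid~\cite{RS} characterize the communication needed for Firing Rebels with and without Relay. Local memory has been studied for byzantine broadcast in planar graphs~\cite{MT}, for broadcast in anonymous dynamic networks~\cite{PD}, and in synchronous networks without faults~\cite{BB}. We know of no earlier bound of the present kind for asynchronous consistent or reliable broadcast.

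The closest lower bounds come from data streams. Counting distinct elements deterministically in one pass takes linear space~\cite{AMS}. Chakrabarti, Ghosh, and Stoeckl~\cite{CGS} show that naming a $b$-element subset of an $N$-element set that avoids a given $a$-element subset takes $\Omega(ab/N)$ bits of one-way communication. Their counting argument is the one used in Lemma~\ref{lem:size}(a). Neither result applies directly to an agent that has infinitely many passes and interactive helpers. We reduce such an agent to an acyclic graph by an attractor construction, a standard tool for games on graphs~\cite{Zie}.

Our protocols borrow the two thresholds of~\cite{ST}, committees~\cite{BrachaC}, two-level and perfect hashing~\cite{FKS,FK}, and universal hashing~\cite{CW}. Marking blocks of items instead of single items is familiar from streaming algorithms, see e.g.~\cite{Sto}.

\medskip
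\noindent\textbf{Detailed contributions:}
We work in a complete asynchronous network without signatures or self-addressed messages, in which each step processes one input and $f\ge1$. We introduce acyclic graphs called \emph{roll calls} and prove the following, where $M^*$ is the size of the smallest roll call for the given $n$ and $f$.
\begin{itemize}
\item For $n\ge2f+2$, every agent needs at least $M^*$ states, even without Relay. This amounts to $\Omega(f^2/n+\log(f+1))$ bits, and to more than $n/4$ bits for $n=3f+1$ (Theorem~\ref{thm:lower}). The bound carries over to the receivers in reliable broadcast. Its $\Omega(f^2/n)$ part also holds for randomized agents facing an adaptive adversary that sees their states and may withhold the messages of $f$ agents (Theorem~\ref{thm:random}).
\item For $n\ge3f+1$, any one agent can solve FRR with $2M^*+1$ states if the others have $n+O(1)$ bits (Theorem~\ref{thm:one}).
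\item For $n\ge3f+1$, FRR can be solved deterministically with $O(f^2/n+\log(f+1))$ bits at every agent (Theorem~\ref{thm:all}).
\end{itemize}
The Correctness condition of~\cite{Fire} refers to the agents' beliefs. Our lower bound covers this condition with beliefs based on full histories, as in~\cite{Fire}, and also the traditional condition, which refers to observations. Our protocols satisfy the traditional condition and the condition of~\cite{Fire} with beliefs based on memory states. For beliefs based on full histories, we have a matching upper bound only when $n=O(f)$.

\medskip
\noindent\textbf{Paper organization:}
Section~\ref{sec:prelim} describes the model. Section~\ref{sec:main} contains the specification, the lower bounds, and the protocols. Section~\ref{sec:concl} lists open questions. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

There are $n$ agents, of which at most $f\ge1$ become faulty in a run. Logarithms are binary unless written $\ln$.

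Agent $i$ is an automaton with a set $Q_i$ of states, possibly infinite, and an initial state. Its \emph{memory} is $\log|Q_i|$ bits. An \emph{input} is a \emph{tick}, the event $\START$, or a pair $(k,\mu)$ consisting of a sender $k\ne i$ and a message $\mu$ from a countable set. For every state and input there is at least one \emph{transition}. It specifies the next state, a finite list of messages to other agents, and whether $i$ fires. A \emph{protocol} consists of one automaton per agent. It is \emph{deterministic} if there is always exactly one transition. Transition tables may depend on $i$, $n$, and $f$, and do not count as memory. Neither do messages in transit. We exclude self-addressed messages because they would provide trusted storage for free.

In each round of a \emph{run}, one agent takes one step. The adversary chooses the agent, the input, and the transition. It may issue $\START$ to any agents, any number of times. It may also make up to $f$ agents \emph{faulty}. From then on, these agents have arbitrary local states and send arbitrary messages under their own names. An agent is \emph{correct} until it becomes faulty, and \emph{reliable} if it never does. Reliable agents receive infinitely many ticks. A run is \emph{$\START$-free} if no agent observes $\START$ while it is correct.

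Every delivered message was sent earlier, and each copy is delivered at most once. All results for this model hold with either of the following kinds of channels:
\begin{itemize}
\item \emph{perfect} channels are FIFO and deliver every message addressed to a reliable agent;
\item \emph{fair-lossy} channels deliver a message infinitely often if one reliable agent sends it to another infinitely often.
\end{itemize}
In both cases, every finite prefix extends to a run without further faults or $\START$ events.

As usual~\cite{FHMV}, $K_i\varphi$ holds at a point if $\varphi$ holds at all points where $i$ has the same local state. A protocol gives rise to two interpreted systems. In $\Ih$, the local state of a correct agent is the sequence of its steps so far, so agents have perfect recall. In $\Imem$, it is the current state of its automaton.

The following notation is from~\cite{Fire}. The formula $\fr_i$ says that $i$ is correct and has fired, and $\fr:=\bigvee_i\fr_i$. The formula $\st$ says that some currently correct agent observed $\START$ before the latest round. \emph{Belief}, \emph{hope}, and \emph{eventual mutual hope} are
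\[
B_i\varphi:=K_i(\correct_i\to\varphi),\qquad
H_i\varphi:=\correct_i\to B_i\varphi,\qquad
\EH\varphi:=\bigwedge\nolimits_i\lozenge H_i\varphi .
\]
\emph{Eventual common hope} $\CH\varphi$ is the greatest fixed point of $\chi\mapsto\EH(\varphi\wedge\chi)$.

\section{Firing Rebels with Bounded Memory}\label{sec:main}

Conditions (C), (U), and (R) below are those of~\cite{Fire}. Condition \Cobs{} is the traditional form of Correctness, see~\cite{BL} and~\cite[Remark~2]{Fire}.

\begin{definition}[Firing Rebels]\label{def:FR}
Consider the following conditions on all runs of a protocol.
\begin{itemize}
\item[(C)] If $B_j\st$ holds at some point for $2f+1$ agents $j$, correct or not, then every reliable agent fires.
\item[\Cobs] If $f+1$ reliable agents observe $\START$, then every reliable agent fires.
\item[(U)] \emph{Unforgeability:} $\fr\to\st$ holds at all points.
\item[(R)] \emph{Relay:} If a correct agent fires, then every reliable agent fires.
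\end{itemize}
A protocol \emph{solves FRR} if it satisfies (U), (R), \Cobs, and (C) in $\Imem$. It \emph{weakly solves Firing Rebels} if it satisfies (U) and at least one of \Cobs{} and (C) in $\Ih$.
\end{definition}

\begin{remark}[Correctness without perfect recall]
In $\Imem$, condition (C) alone would be too weak. An agent with a single state never believes $\st$, so such agents would never have to fire. This is why we also require \Cobs. Both the solutions of FRR in Definition~\ref{def:FR} and the solutions with perfect recall considered in~\cite{Fire} weakly solve Firing Rebels.
\end{remark}

\subsection{Modeling}

The first lemma removes beliefs from the task of designing a protocol. An agent whose state proves that $\START$ occurred can behave as if it had observed $\START$ itself. The proof is in the Appendix.

\begin{lemma}[From observing to learning]\label{lem:learn}
Let a deterministic protocol satisfy \Cobs{} and \textup{(R)}. Suppose that no transition on input $\START$ fires and that no correct agent fires in a $\START$-free run. Then some deterministic protocol with the same state sets solves FRR.
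\end{lemma}

Next, we model the task of hearing from $d$ different agents when $u$ agents may never answer.

\begin{definition}[Roll calls]
Let $u,d\ge1$ and $N\ge u+d$. An \emph{$(N,u,d)$-roll call} is a finite acyclic directed multigraph with a designated source and a unique sink, whose edges are labeled by elements of an $N$-element set, such that
\begin{itemize}
\item every node except the sink has at least $u+1$ outgoing edges, with pairwise different labels;
\item every path from the source to the sink carries at least $d$ different labels.
\end{itemize}
Its \emph{size} is the number of nodes other than the sink. The least size is denoted $M(N,u,d)$, and
\[
M^*:=M(n-1,f,f+1).
\]
\end{definition}

An agent \emph{runs} a roll call on a set of $N$ other agents as follows. It stores a node, initially the source, and has a criterion for \emph{accepting} messages. When it accepts a message from $k$, it follows the edge labeled $k$, if there is one. The roll call \emph{completes} when it reaches the sink. Two properties are immediate.
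\begin{itemize}
\item[(RC1)] On completion, messages from $d$ different agents have been accepted since the roll call was started.
\item[(RC2)] If acceptable messages arrive infinitely often from all but $u$ of the $N$ agents, and the roll call is not restarted, then it completes.
\end{itemize}

\begin{lemma}[Size of roll calls]\label{lem:size}
Let $u,d\ge1$ and $N\ge u+d$.
\begin{itemize}
\item[\textup{(a)}] $M(N,u,d)\ge d$ and $M(N,u,d)\ge\binom{N}{d-1}\big/\binom{N-u-1}{d-1}\ge e^{(u+1)(d-1)/N}$.
\item[\textup{(b)}] $M(N,u,d)\le2^N$. If $N\ge8\max\{u+1,d\}$, then $M(N,u,d)\le d\cdot4^{\lceil 8(u+1)d/N\rceil}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A path from the source to the sink has at least $d$ edges, which gives the first bound. For the second, take a set $S$ of $d-1$ labels. Starting at the source, follow edges with labels in $S$ for as long as possible. The walk cannot reach the sink, so it stops at another node, whose outgoing labels avoid $S$. The labels of one such node avoid at most $\binom{N-u-1}{d-1}$ sets $S$. Finally, the ratio of the binomial coefficients is a product of $d-1$ factors $\frac{N-i}{N-i-u-1}\ge e^{(u+1)/N}$.

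(b) Storing the set of labels seen so far gives the first bound. For the second, put $w=\lceil8(u+1)d/N\rceil$, so that $w\le\min\{u+1,d\}$. Form $\lceil d/w\rceil$ disjoint groups of labels, each consisting of $2w$ blocks of $\lceil(u+1)/w\rceil$ labels. This uses at most
\[
\frac{2d}{w}\cdot 2w\cdot\frac{2(u+1)}{w}\le N
\]
labels. A node consists of a group and a set of fewer than $w$ marked blocks of that group. Every label in an unmarked block gives an outgoing edge, which marks that block. There are at least $u+1$ such labels. Marking the $w$th block leads to the next group, or to the sink if there is none. A path to the sink carries $w$ different labels from each group, and there are at most $d\cdot 2^{2w}$ nodes besides the sink.
\end{proof}

\subsection{Necessary and Sufficient Amount of Memory}

In this subsection, we
\begin{itemize}
\item[(a)] show that the states of every agent contain a roll call, whatever the messages say;
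\item[(b)] show that two roll calls suffice for one agent if the others have enough memory;
\item[(c)] distribute the work of these other agents, so that all agents meet the lower bound at once.
\end{itemize}

Fix an agent $j$. A \emph{starving execution} for $j$ is an infinite sequence of steps in which
\begin{itemize}
\item all agents follow the protocol and receive infinitely many ticks;
\item exactly the agents other than $j$ observe $\START$;
\item all messages are delivered, in FIFO order, except for messages to $j$ from a set $Z$ of at most $f$ agents.
\end{itemize}
Such an execution yields a run over perfect channels in which $j$ is reliable. Make the agents in $Z$ faulty from the outset, and let them go through the same local states while omitting the undelivered messages.

The next lemma says that the adversary may block a \emph{different} set of $f$ senders in every state of $j$, although only $f$ agents may fail in the whole run.

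\begin{lemma}[Blocking senders]\label{lem:block}
For each $q\in Q_j$, let $D(q)$ be a set of at most $f$ agents. There is a scheduler that produces a starving execution for $j$, however the transitions are chosen, and never delivers a message from $D(q)$ to $j$ while $j$ is in state $q$.
\end{lemma}

\begin{proof}
Issue $\START$ to all agents except $j$ and proceed in phases. In each phase, first deliver, in order, all messages to agents other than $j$ that were in transit when the phase began. Then give every agent a tick. Finally, let $q$ be the state of $j$, and deliver to $j$ the oldest message in transit whose sender is not in $D(q)$, if there is one.

Suppose that $f+1$ different senders each have a message to $j$ that is never delivered. Once these $f+1$ messages have been sent, at least one of them is eligible in every phase. So in every later phase $j$ receives a message older than the youngest of them. This is impossible, because there are only finitely many such messages.
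\end{proof}

\begin{lemma}[Roll Call Lemma]\label{lem:roll}
Let $n\ge2f+2$, and suppose that
\begin{itemize}
\item[\textup{(S)}] from its initial state, $j$ cannot fire on any input sequence that consists of ticks and of messages from at most $f$ senders;
\item[\textup{(L)}] $j$ fires in every starving execution for $j$.
\end{itemize}
Then $|Q_j|\ge M^*$.
\end{lemma}

\begin{proof}
We may assume that $Q_j$ is finite. Put $W_0=\emptyset$. Call a transition of $j$ \emph{$r$-good} if it fires or ends in $W_r$. Let $W_{r+1}$ consist of the states that have
\begin{itemize}
\item[(i)] an $r$-good transition on a tick, or
\item[(ii)] for each of $f+1$ different senders, an $r$-good transition on some message from that sender.
\end{itemize}
The sets $W_r$ increase and stabilize at some set $W$.

We claim that $W$ contains the initial state. For $q\notin W$, let $D(q)$ be the set of senders that have a message on which $j$, in state $q$, can fire or enter $W$. Then $|D(q)|\le f$, and on a tick $j$ can neither fire nor enter $W$ from $q$. Put $D(q)=\emptyset$ for $q\in W$. If the initial state were outside $W$, Lemma~\ref{lem:block} would give a starving execution in which $j$ stays outside $W$ and never fires. This contradicts (L).

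For every $q\in W$, take the least $r$ with $q\in W_{r+1}$, and keep either one transition as in (i) or $f+1$ transitions as in (ii). Label the latter by their senders. Redirect all kept transitions that fire to a new sink. The others end in $W_r$, so the resulting graph is acyclic. Take the initial state as the source.

Now bypass the nodes that kept a tick transition, one at a time: delete the node and redirect its incoming edges to its successor, which becomes the source if the deleted node was the source. Every remaining node except the sink has $f+1$ outgoing edges with different labels. A path from the source to the sink expands to a sequence of ticks and messages on which $j$ can fire, and the senders of these messages are the labels of the path. By (S), the path carries at least $f+1$ different labels. We have obtained an $(n-1,f,f+1)$-roll call of size at most $|Q_j|$.
\end{proof}

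\begin{theorem}[Memory necessary for firing]\label{thm:lower}
Let $n\ge2f+2$. In every protocol that weakly solves Firing Rebels, every agent $j$ satisfies
\[
|Q_j|\ \ge\ M^*\ \ge\ \max\left\{f+1,\ \binom{n-1}{f}\Big/\binom{n-f-2}{f}\right\}.
\]
Hence $j$ has $\Omega(f^2/n+\log(f+1))$ bits of memory. If $n=3f+1$, it has more than $n/4$ bits.
\end{theorem}

\begin{proof}
Any input sequence as in (S) can be produced by $f$ faulty agents at the beginning of a $\START$-free run in which $j$ is reliable. So (U) implies (S).

For (L), consider the run obtained from a starving execution. At least $n-1-f\ge f+1$ reliable agents observe $\START$, so \Cobs{} makes $j$ fire. Moreover, the histories of all $n-1\ge2f+1$ agents $i\ne j$ eventually record $\START$ followed by another step. Whenever $i$ is correct and has such a history, $\st$ holds. So all these agents believe $\st$ in $\Ih$, and (C) in $\Ih$ also makes $j$ fire.

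Lemmas~\ref{lem:roll} and~\ref{lem:size}(a) now give the first two claims. For $n=3f+1$, write $R_f=\binom{3f}{f}/\binom{2f-1}{f}$. The values $R_1=3$, $R_2=5$, and $R_3=8.4$ exceed $2^{(3f+1)/4}$. For $f\ge3$,
\[
\frac{R_{f+1}}{R_f}=\frac{27}{16}\Bigl(1-\frac1{9(2f+1)^2}\Bigr)\ge\frac{165}{98}>2^{3/4}.\qedhere
\]
\end{proof}

In \emph{reliable broadcast}~\cite{BrachaRB}, a designated sender may broadcast a value. If a reliable sender does so, all reliable agents deliver it (validity). If a reliable sender does not broadcast, no reliable agent delivers (integrity). If one reliable agent delivers, all of them do (totality). In the Appendix, we derive (S) and (L) from these three properties and obtain:

\begin{corollary}\label{cor:RB}
Let $n\ge2f+2$. In every reliable broadcast protocol, every agent other than the sender has at least $M^*$ states.
\end{corollary}

\begin{remark}[Role of asynchrony]
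Suppose that the agents move in lock step and repeat their notifications in every round. Then $j$ can listen to one sender per round and count the notifications with $O(\log n)$ bits. The lower bound arises because an asynchronous agent must, at every moment, be prepared to make progress on any of $f+1$ senders.
\end{remark}

Randomization does not help against an adversary with full information. In a \emph{randomized} protocol, every state and input determine a probability distribution over transitions. The adversary sees the whole past, including all states, but not future random choices. Call it \emph{admissible for $j$} if, in every execution it produces, channels are FIFO, all agents receive infinitely many ticks, and at most $f$ agents, not including $j$, deviate from the protocol or send a message that is never delivered. This set of agents may depend on the execution. The following theorem is proved in the Appendix.

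\begin{theorem}[Memory necessary for randomized agents]\label{thm:random}
Let $n\ge2f+2$ and $\alpha>\varepsilon$, and consider a randomized protocol and adversaries admissible for $j$. Suppose that $j$ fires with probability at least $\alpha$ whenever the adversary issues $\START$ to all other agents, and with probability at most $\varepsilon$ whenever it never issues $\START$. Then $|Q_j|\ge\binom{n-1}{f}/\binom{n-f-2}{f}$.
\end{theorem}

We turn to upper bounds. For a single agent, roll calls give almost the exact answer.

\begin{theorem}[Memory sufficient for one agent]\label{thm:one}
Let $n\ge3f+1$ and fix an agent $j$. There is a deterministic protocol solving FRR in which $j$ has $2M^*+1$ states and every other agent has $n+O(1)$ bits.
\end{theorem}

\begin{proof}
The agents other than $j$ follow~\cite{ST}. Each of them stores the set of agents from which it has received any message. It starts to \emph{claim}, and adds itself to this set, when it observes $\START$ or when the set has $f+1$ elements. It fires at the first tick at which the set has at least $2f+1$ elements. On every tick, a claiming agent tells all others whether it has fired.

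Agent $j$ runs two smallest $(n-1,f,f+1)$-roll calls, one after the other. The first accepts all messages. When it completes, or when $j$ observes $\START$ during it, $j$ moves to the source of the second. From then on, $j$ claims, by sending a message to all others on every tick. The second roll call accepts reports of having fired. When it completes, $j$ fires. This takes $2M^*+1$ states.

In a $\START$-free run, no reliable agent claims, since the first to do so would have heard from $f+1$ unreliable agents. Hence no correct agent fires.

Suppose that $f+1$ reliable agents claim. Then all reliable agents other than $j$ claim, and by (RC2) so does $j$ if it is reliable. There are at least $2f+1$ reliable agents, so those other than $j$ fire. By (RC2), so does a reliable $j$. This proves \Cobs.

If a correct agent other than $j$ fires, then $f+1$ reliable agents have claimed. If $j$ fires while correct, then some other reliable agent has fired, by (RC1). This proves (R), and Lemma~\ref{lem:learn} applies.
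\end{proof}

The Lifting Lemma of~\cite{Fire} shows that, in FRR, infinitely many levels of eventual hope come with the first one. Memory behaves similarly, as we verify in the Appendix.

\begin{corollary}[Belief costs as much as eventual common hope]\label{cor:hope}
Let $n\ge3f+1$. Say that $j$ \emph{attains} $\varphi$ in a protocol if, in $\Imem$, $B_j\varphi$ eventually holds in every run in which $j$ is reliable and all other reliable agents observe $\START$. In every protocol in which $j$ attains $\st$, it has at least $M^*$ states. In some protocol, it attains $\st\wedge\CH\st$ with $2M^*+1$ states.
\end{corollary}

\begin{remark}[Linear resilience]\label{rem:ST}
If $j$ behaves like the other agents in the proof of Theorem~\ref{thm:one}, we obtain the protocol of~\cite{ST} with $n+O(1)$ bits per agent. It even satisfies (C) in $\Ih$. Indeed, a correct agent's history without $\START$ and with at most $f$ senders also occurs in a $\START$-free run, so every correct agent that believes $\st$ claims. For $3f+1\le n=O(f)$, the memory needed is thus $\Theta(n)$ bits under either reading of belief.
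\end{remark}

It remains to make all agents small when $n$ is much larger than $f$. The threshold $2f+1$ of~\cite{ST} is easy: it has to be reached only when all reliable agents claim, so a roll call will do. The threshold $f+1$ must be reached even if only $f+1$ agents ever claim, and must not be reached if only $f$ do. We let committees of size $\Theta(f)$ count the claims of their own members and add up the results. This raises two difficulties.

First, a small agent cannot afford $f+1$ confirmations from a committee. It will ask for only $k=O(f^2/n+\log(f+1))$, which is unsafe if the faulty agents gather in one committee. We therefore repeat the count for a sequence of partitions into committees and require it to succeed for \emph{all} of them. With $f+1$ reliable claimers, it succeeds for every partition. A false count is stopped by any partition that spreads out the faulty agents.

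Second, a committee member cannot afford to store $k$ names. It hashes claimers into $k$ buckets and keeps only six bits about each claimer. Different members keep \emph{different} bits, so any collision between two claimers is noticed by most members.

We now fix the parameters. Let $m$ be the power of two with $16(f+1)\le m<32(f+1)$, and assume $n\ge m$. Let $g$ be the power of two with $m\le n/g<2m$, and put
\[
\gamma=\min\{g,m\},\qquad k=\min\bigl\{f+1,\ \lceil 6f/\gamma+\log(2\gamma)\rceil\bigr\}.
\]
Since $f/\gamma\le\max\{1,2mf/n\}$, we have $k=O(f^2/n+\log(f+1))$. Number the agents $0,\dots,n-1$. The \emph{row} of agent $i$ is $\rho(i)=\lfloor i/g\rfloor$, an element of $V=\{0,\dots,2m-1\}$. The next lemma collects the required tables. Its proof, by standard arguments, is in the Appendix.

\begin{lemma}[Partitions, buckets, and fingerprints]\label{lem:tables}
The following objects exist.
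\begin{itemize}
\item[\textup{(a)}] A list of $t=f\log(2m\gamma)+1$ partitions $(P^p_1,\dots,P^p_g)$, $1\le p\le t$, of the agents into \emph{committees}. Every committee has at least $m$ members, all from different rows. For every set $F$ of at most $f$ agents, there is a $p$ with $|F\cap P^p_a|<k$ for all $a$.
\item[\textup{(b)}] Functions $\pi_0,\dots,\pi_{L-1}\colon V\to\{1,\dots,k\}$, where $L=\lceil e^kk\ln(2m)\rceil+1$, such that on every set of at most $k$ rows one of them is injective.
\item[\textup{(c)}] A function $\phi\colon V\times V\to\{0,1\}^6$ such that, for all rows $v'\ne v''$, at most $f$ rows $v$ satisfy $\phi(v,v')=\phi(v,v'')$.
\end{itemize}
\end{lemma}

A \emph{committee call} by agent $i$ is an $(m-1,2f,k)$-roll call run on $m-1$ fixed members of a committee other than $i$. Since $m-1\ge8(2f+1)$, Lemma~\ref{lem:size}(b) provides one of size at most $k4^k$.

\begin{definition}[The committee protocol]\label{def:protocol}
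Agent $i$ stores the nodes of four roll calls and
\begin{itemize}
\item a claim bit $b_i$, initially $0$, which $\START$ sets to $1$;
\item a \emph{stage} $p_i\in\{1,\dots,t+1\}$, initially $1$;
\item a \emph{level} $\ell_i\in\{0,\dots,kL\}$ and a count $y_i\in\{0,\dots,f+1\}$, both initially $0$;
\item a \emph{table} $T_i\subseteq\{1,\dots,k\}\times\{0,1\}^6$, initially empty.
\end{itemize}
From these it derives
\[
c_i=\lfloor\ell_i/L\rfloor,\qquad
x_i=\begin{cases}f+1&\text{if }c_i=k,\\ \min\{f+1,\ y_i+c_i\}&\text{otherwise.}\end{cases}
\]
Here $c_i$ counts claimers in the committee of $i$, and $y_i$ counts those in the preceding committees. On every tick, $i$ sends $(b_i,p_i,\ell_i,x_i)$ to all other agents. It \emph{hears a claim} from $o$ when it receives a message $(b',p',\ell',x')$ with $b'=1$ from $o$, or, for $o=i$, when it receives a tick while $b_i=1$.

On every tick and every message $(b',p',\ell',x')$, the rules below are applied in order. Rules 1--4 apply only while $p_i\le t$. In them, $p=p_i$, the committee of $i$ is $P^p_a$, and pairs are compared lexicographically.
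\begin{enumerate}
\item If $c_i<k$ and $i$ hears a claim from $o\in P^p_a$, it adds the pair
\[
\bigl(\pi_{\ell_i\bmod L}(\rho(o)),\ \phi(\rho(i),\rho(o))\bigr)
\]
to $T_i$. If $T_i$ now contains more than $c_i$ pairs, or two pairs with the same first component, $i$ increments $\ell_i$.
\item If $c_i<k$, a committee call on $P^p_a$ accepts messages with $(p',\ell')>(p,\ell_i)$. On completion, $i$ increments $\ell_i$.
\item If $a>1$ and $y_i\le f$, a committee call on $P^p_{a-1}$ accepts messages with $(p',x')>(p,y_i)$. On completion, $i$ increments $y_i$.
\item A committee call on $P^p_g$ accepts messages with $(p',x')>(p,f)$. On completion, $i$ increments $p_i$. If now $p_i=t+1$, it sets $b_i=1$.
\item An $(n-1,f,2f+1)$-roll call on all other agents accepts messages with $b'=1$. On completion, $i$ fires.
\end{enumerate}
Incrementing $\ell_i$ empties $T_i$ and restarts the call in Rule 2. Incrementing $y_i$ restarts the call in Rule 3. Incrementing $p_i$ resets $\ell_i$, $y_i$, and $T_i$, and restarts the calls in Rules 2--4.
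\end{definition}

The two properties of the threshold $f+1$ are proved in the Appendix.

\begin{lemma}[Exact threshold]\label{lem:threshold}
In the committee protocol:
\begin{itemize}
\item[\textup{(a)}] in a $\START$-free run, no reliable agent sets its claim bit;
\item[\textup{(b)}] if $f+1$ reliable agents set their claim bits, then all reliable agents do.
\end{itemize}
\end{lemma}

\begin{theorem}[Memory sufficient for all agents]\label{thm:all}
For all $f\ge1$ and $n\ge3f+1$, there is a deterministic protocol solving FRR in which every agent has $O(f^2/n+\log(f+1))$ bits of memory. The same bound holds for the length of the messages.
\end{theorem}

\begin{proof}
If $n<m$, then $n=O(f^2/n)$, and we apply Lemma~\ref{lem:learn} to the protocol of Remark~\ref{rem:ST}. Otherwise we use the committee protocol.

Suppose that $f+1$ reliable agents set their claim bits. By Lemma~\ref{lem:threshold}(b) all reliable agents do, and by (RC2) they all fire. This gives \Cobs. If a correct agent fires, then $f+1$ reliable agents have set their claim bits, by (RC1). This gives (R). Together with Lemma~\ref{lem:threshold}(a), it also shows that no correct agent fires in a $\START$-free run. So Lemma~\ref{lem:learn} applies.

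The variables $b_i$, $p_i$, $y_i$, and $x_i$ take $O(\log(f+1))$ bits. The level takes $O(k+\log\log m)$ bits. The table and the three committee calls take $O(k)$ bits. Since $n-1\ge8(2f+1)$, the roll call in Rule 5 takes $O(f^2/n+\log(f+1))$ bits by Lemma~\ref{lem:size}(b).
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:all} together give:

\begin{corollary}
For $f\ge1$ and $n\ge3f+1$, the memory per agent that is necessary and sufficient for solving FRR is $\Theta(f^2/n+\log(f+1))$ bits.
\end{corollary}

\section{Conclusions and Future Work}\label{sec:concl}

The perfect recall assumed in the epistemic analysis of FRR can be reduced to $\Theta(f^2/n+\log(f+1))$ bits per agent. This cost is already incurred by coming to believe in an event that only other agents have observed. Relay, and the eventual common hope it requires, changes it by at most a constant factor, and by at most two bits for an agent with unrestricted helpers.

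Three questions remain open. First, if (C) is read in $\Ih$, agents must react to evidence that they may have discarded. We do not know whether this requires more memory when $n$ is much larger than $f$. Second, we do not know the leading constant of $\log M^*$, even for $n=3f+1$. Third, the committee protocol retransmits forever and may pass through a number of levels exponential in $k$. It would be interesting to know how much memory fast or quiescent protocols need.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Call the given protocol $P$. Let $U_i$ be the set of states that $i$ assumes, while correct, in $\START$-free runs of $P$. It contains the initial state. Obtain $P'$ from $P$ as follows: every transition that ends outside $U_i$ is followed, within the same step, by a transition on input $\START$.

By induction on the rounds, no correct agent takes an added transition in a $\START$-free run. So $P$ and $P'$ have the same $\START$-free runs. Moreover, every run of $P'$ turns into a run of $P$ if we give each added transition its own round and a real $\START$ event. Hence $P'$ satisfies \Cobs{} and (R).

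For (C) in $\Imem$, suppose that $2f+1$ agents believe $\st$. At least $f+1$ of them are reliable. The state of such an agent $i$ is not in $U_i$, because $\st$ is false throughout a $\START$-free run. So $i$ has taken an added transition. Applying \Cobs{} to the corresponding run of $P$ shows that all reliable agents fire.

For (U), suppose that $\fr_i\wedge\neg\st$ holds at time $\tau$ in a run of $P'$, and let $G$ be the set of agents correct at $\tau$. Consider the prefix ending with the step in which $i$ fires. The input of this step is not $\START$, and no agent in $G$ observes $\START$ earlier in the prefix. Make all agents outside $G$ faulty from the outset, with unchanged behavior. The resulting prefix extends to a $\START$-free run in which the correct agent $i$ fires, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:RB}]
Read $\START$ at the sender as a request to broadcast a fixed value, let the other agents ignore $\START$, and read delivering as firing. Let $j$ be an agent other than the sender. We verify the hypotheses of Lemma~\ref{lem:roll}.

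A starving execution for $j$ is also a run in which $j$ is the only faulty agent. By validity, all other agents deliver. Now view it as the run in which the set $Z$ is faulty. Some agent other than $j$ is reliable in this run, so $j$ delivers by totality. This is (L).

Suppose that ticks and messages from a set $S$ of at most $f$ senders can make $j$ deliver. Consider a run without a broadcast request in which the agents in $S$ are faulty, make $j$ deliver, and send nothing else, while all other agents are reliable. By totality, some agent $i\notin S\cup\{j\}$ delivers after a finite prefix. The agents outside $S\cup\{j\}$ can take the same steps in a prefix in which $j$ is the only faulty agent and sends the same messages, while the agents in $S$ have not yet moved. Extend this prefix without a broadcast request. The sender and $i$ are reliable, so integrity is violated. This proves (S).
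\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Suppose that $|Q_j|<\binom{n-1}{f}/\binom{n-f-2}{f}$, and let $q_0$ be the initial state of $j$. For $v\colon Q_j\to[0,1]$, a state $q$, and an input $z$, let $v(q,z)$ be the expected payoff of one step from $q$ on $z$. The payoff is $1$ if $j$ fires, and otherwise the value of $v$ at the next state. Put $a^v_i(q)=\sup_\mu v(q,(i,\mu))$ for $i\ne j$, and
\[
(\Phi v)(q)=\max\bigl\{v(q,\mathrm{tick}),\ \text{the $(f+1)$st largest of the numbers }a^v_i(q)\bigr\}.
\]
The map $\Phi$ is $1$-Lipschitz in the maximum norm. So, for $0<\beta<1$, there is a function $v_\beta\colon Q_j\to[0,1]$ with $v_\beta=\beta^2\,\Phi v_\beta$.

We first show that $v_\beta(q_0)\le\varepsilon$. For each state $q$, choose a set $A(q)$ of $f+1$ senders with the largest values $a^{v_\beta}_i(q)$. Each $A(q)$ is disjoint from $\binom{n-f-2}{f}$ of the $\binom{n-1}{f}$ sets of $f$ senders. Hence some set $S$ of $f$ senders meets every $A(q)$. For every $q$, there is then an input $z_q$, either a tick or a message from $S$, such that $v_\beta(q,z_q)\ge\beta\,(\Phi v_\beta)(q)$. Consequently,
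\[
v_\beta(q)\le\beta\,v_\beta(q,z_q).
\]
Let the agents in $S$ deviate, and give $j$ the input $z_q$ whenever it is in state $q$. Let $h_r(q)$ be the probability that $j$, started in $q$, fires within $r$ such steps. The displayed inequality yields $v_\beta(q)\le h_r(q)+\beta^r$ by induction on $r$. An adversary that plays in this way for $r$ steps of $j$, and then schedules all agents and messages fairly without $\START$, is admissible. So $h_r(q_0)\le\varepsilon$ for all $r$, and $v_\beta(q_0)\le\varepsilon$ follows.

Let $v$ be a limit point of $v_\beta$ as $\beta\to1$. Then $v=\Phi v$ and $v(q_0)\le\varepsilon$. Therefore $v(q,\mathrm{tick})\le v(q)$, and $D(q)=\{i: a^v_i(q)>v(q)\}$ has at most $f$ elements. The scheduler of Lemma~\ref{lem:block} for these sets is an admissible adversary that issues $\START$ to all agents except $j$. Under it, consider the process that equals $v$ of the current state until $j$ fires, and $1$ afterwards. This is a nonnegative supermartingale. So $j$ fires with probability at most $v(q_0)\le\varepsilon<\alpha$, a contradiction.
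\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hope}]
In $\Imem$, the truth of $B_j\st$ depends only on the state of $j$, and it fails in the initial state. Suppose that $j$ attains $\st$. Redefine the firing transitions of $j$ to be those ending in a state where $B_j\st$ holds. Then (L) holds by assumption. Condition (S) holds because a correct agent never believes $\st$ in a $\START$-free run. Lemma~\ref{lem:roll} gives $|Q_j|\ge M^*$.

For the second claim, take the protocol of Theorem~\ref{thm:one}. In the runs under consideration, at least $n-1-f\ge f+1$ reliable agents observe $\START$, so $j$ fires. The rest is the argument for Theorem~14 of~\cite{Fire}. The state of a correct agent shows whether it has fired, so $\fr_i\to B_i\fr$ is valid in $\Imem$. With (R) and (U), this gives $\fr\to\EH(\st\wedge\fr)$. Since $\CH\st$ is a greatest fixed point, $\fr\to\CH\st$ is valid. Hence so is $\fr_j\to B_j(\st\wedge\CH\st)$.
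\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tables}]
(a) A vector $\sigma\in\{0,\dots,\gamma-1\}^V$ defines the committees
\[
P_a=\{i:\ i+\sigma_{\rho(i)}\equiv a\pmod g\},\qquad 1\le a\le g.
\]
Each contains exactly one agent from each of the $\lfloor n/g\rfloor\ge m$ complete rows, and at most one from the incomplete row.

Let $X$ be a set of $f$ elements of $V\times\mathbb Z_\gamma$. Call $\sigma$ \emph{bad for $X$} if $k$ elements $(v,z)\in X$ have the same value of $z+\sigma_v$ modulo $\gamma$. If $k=f+1$, no vector is bad. Otherwise, choose $\sigma$ uniformly at random. Any $k$ given elements all take a given value with probability $\gamma^{-k}$ if their rows differ, and with probability $0$ if not. So $\sigma$ is bad with probability at most
\[
\gamma\binom fk\gamma^{-k}\le\gamma\Bigl(\frac{ef}{k\gamma}\Bigr)^k\le\gamma2^{-k}\le\frac12 .
\]
There are at most $(2m\gamma)^f<2^t$ sets $X$. Hence there are $t$ vectors such that, for every $X$, one of them is not bad. These vectors define our partitions.

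Given $F$, choose $X$ containing $(\rho(i),i\bmod\gamma)$ for all $i\in F$, and take a vector in the list that is not bad for $X$. The members of $F\cap P_a$ lie in different rows, so they give different elements of $X$. Since $\gamma$ divides $g$, all these elements have the value $a\bmod\gamma$. Thus $|F\cap P_a|<k$.

(b) A random function is injective on a given set of $k$ rows with probability $k!/k^k\ge e^{-k}$. The claim follows from $(2m)^k(1-e^{-k})^L<1$.

(c) Identify $V$ with the field of $2m\ge64$ elements. Let $\phi(v,v')$ be the first six coordinates of the product $vv'$ in a fixed basis over $\mathbb F_2$. For $v'\ne v''$, the map $v\mapsto v(v'-v'')$ is a bijection. So exactly $2m/64<f+1$ rows $v$ satisfy $\phi(v,v')=\phi(v,v'')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
(a) Let $F$ be the set of unreliable agents in a $\START$-free run. By Lemma~\ref{lem:tables}(a), there is a stage $p$ such that $f_a:=|F\cap P^p_a|<k$ for all $a$. By Lemma~\ref{lem:tables}(b), we can choose $q_a\in\{0,\dots,L-1\}$ such that $\pi_{q_a}$ is injective on the rows of $F\cap P^p_a$. We claim that every reliable agent $i$ always satisfies $b_i=0$ and $p_i\le p$, and that, whenever $p_i=p$ and $i\in P^p_a$,
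\begin{equation}\label{eq:inv}
\ell_i\le f_aL+q_a\qquad\text{and}\qquad y_i\le f_1+\dots+f_{a-1}.
\end{equation}
Note that \eqref{eq:inv} implies $c_i\le f_a<k$, and hence
\begin{equation}\label{eq:x}
x_i\le f_1+\dots+f_a\le f.
\end{equation}

The claim holds initially, and \eqref{eq:inv} holds when an agent enters stage $p$. Without $\START$, a claim bit is set only on entering stage $t+1$. So a first violation would be an increment by one of Rules 1--4 at a reliable agent $i\in P^p_a$ in stage $p$. Until then, all claims that $i$ hears come from $F$. Also, by (RC1), every committee call that $i$ completes in stage $p$ has accepted a message from a reliable member of the committee called. We rule out the four cases.
\begin{itemize}
\item Rule 1 at level $f_aL+q_a$. Each member of $F\cap P^p_a$ contributes at most one pair to $T_i$. So $T_i$ has at most $f_a=c_i$ pairs, and their first components differ by the choice of $q_a$. The level is not incremented.
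\item Rule 2 at level $f_aL+q_a$. A reliable member of $P^p_a$ would have sent $(p',\ell')>(p,f_aL+q_a)$, which is an earlier violation.
\item Rule 3 with $y_i=f_1+\dots+f_{a-1}$. A reliable member of $P^p_{a-1}$ would have sent $(p',x')>(p,y_i)$. By \eqref{eq:x}, this is an earlier violation.
\item Rule 4. A reliable member of $P^p_g$ would have sent $(p',x')>(p,f)$. By \eqref{eq:x}, this too is an earlier violation.
\end{itemize}

(b) Let $O$ be a set of $f+1$ reliable agents that set their claim bits. At a reliable agent, the stage never decreases, and within a stage neither $\ell_i$ nor $y_i$ decreases. So these variables reach final values, and every reliable agent eventually sends one and the same message on every tick. Every other reliable agent receives that message infinitely often.

It suffices to show that all reliable agents reach stage $t+1$. Suppose not, and let $p\le t$ be the least final stage of a reliable agent. Put $o_a=|O\cap P^p_a|$. From now on, $p_i,\ell_i,c_i,y_i,x_i$ denote final values.

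\emph{Step 1: every reliable $i\in P^p_a$ with $p_i=p$ has $c_i\ge\min\{k,o_a\}$.} Suppose not, and let $\ell$ be the least level among these agents. Then $c:=\lfloor\ell/L\rfloor<\min\{k,o_a\}$. Call a reliable member $i$ of $P^p_a$ \emph{stuck} if $(p_i,\ell_i)=(p,\ell)$. After its last change of level, a stuck agent hears claims from all of $O\cap P^p_a$. If $\pi_{\ell\bmod L}$ were injective on their rows, its table would contain at least $o_a>c$ pairs, and Rule 1 would increment its level. So there are different agents $o,o'\in O\cap P^p_a$ with $\pi_{\ell\bmod L}(\rho(o))=\pi_{\ell\bmod L}(\rho(o'))$.

By Rule 1 again, every stuck agent $i$ satisfies $\phi(\rho(i),\rho(o))=\phi(\rho(i),\rho(o'))$. The members of a committee lie in different rows, so at most $f$ agents are stuck, by Lemma~\ref{lem:tables}(c). At most $f$ further members are unreliable. All remaining members of $P^p_a$ eventually keep sending messages with $(p',\ell')>(p,\ell)$. A committee call tolerates $2f$ missing agents, so by (RC2) the call in Rule 2 completes at every stuck agent. This contradicts the finality of $\ell$.

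\emph{Step 2: every reliable $i\in P^p_a$ has $(p_i,x_i)\ge(p,\,o_1+\dots+o_a)$.} We use induction on $a$, and may assume that $p_i=p$. First, $y_i\ge o_1+\dots+o_{a-1}$. Otherwise $a>1$ and $y_i\le f$, and by the induction hypothesis all reliable members of $P^p_{a-1}$ keep sending messages accepted in Rule 3, so $y_i$ would be incremented again. If $c_i=k$, then $x_i=f+1$. If $c_i<k$, then $c_i\ge o_a$ by Step 1. Since $o_1+\dots+o_a\le f+1$, we get $x_i\ge o_1+\dots+o_a$ in both cases.

For $a=g$, Step 2 shows that all reliable members of $P^p_g$ keep sending messages with $(p',x')>(p,f)$. By (RC2), the call in Rule 4 completes at every reliable agent whose final stage is $p$. This contradiction completes the proof.
\end{proof}

\end{document}
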